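# Lifted Support Matrix Machine: Trading Time for Samples under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Classification; Support matrix machine; Low rank; Sparse; Operator scaling; Computational–statistical tradeoff

## Abstract

Matrix classifiers impose low rank and sparsity on an $m\times d$ regression matrix in order to need fewer than the $md$ samples of a vectorized classifier. Existing guarantees for their convex formulations rely on well-conditioned inputs or on a small norm of the regression matrix. We study arbitrary data distributions, and compete in hinge risk with rank-$r$ classifiers whose scores have bounded second moment.

For every integer $1\le t\le r\min(m,d)$, we give an improper learner that reaches any constant excess risk from $\widetilde O(\min\{1,r^2/t\}\,md)$ samples. It uses $(md)^{O(t)}$ real arithmetic operations, times a polynomial in the sample size and the logarithm of the numerical range. For rank-one $d\times d$ classifiers, $\widetilde O(d^{3/2})$ samples thus suffice in time $\exp(\widetilde O(\sqrt d))$.

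We prove a lower bound that matches this sample size, up to logarithms, for polynomial tests of degree $t$. It extends to all algorithms under a low-degree hypothesis. The same lower bound holds for classifiers supported on only $\sqrt{tm}$ rows and $\sqrt{td}$ columns. Unconditionally, statistical query learners with polynomially many queries gain at most a polylogarithmic factor over vectorization, even at rank one.

## 1. Introduction

Many classification problems have inputs in matrix form, such as images and multichannel EEG recordings. A linear classifier on vectorized $m\times d$ inputs has $md$ parameters, which often exceeds the sample size. Low-rank and bilinear classifiers [1,2] reduce this number to about $r(m+d)$, but their training is non-convex. The support matrix machine (SMM) [3] restores convexity with the nuclear norm. The sparse support matrix machine (SSMM) of Zheng et al. [4] adds an $\ell_1$ norm for feature selection.

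These methods share the premise that structure lets an efficient learner use fewer samples. The risk analysis in [4] supports it for inputs with independent standard Gaussian entries. The motivating data, however, are strongly correlated. EEG channels, for example, share large common signals, and a useful classifier may be one that cancels them almost exactly. Its scores are then tiny compared with its norm, and norm-based bounds say nothing. Whitening the vectorized inputs does not help, because it destroys both the rank and the sparsity.

For arbitrary distributions, two basic options are available. Vectorization takes polynomial time and about $md$ samples. Exhaustive search takes about $r(m+d)$ samples and time exponential in $r(m+d)$. To our knowledge, even for rank-one $d\times d$ classifiers, no algorithm was known that uses $o(d^2)$ samples and $\exp(o(d))$ time on every distribution.

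In this paper, we determine the tradeoff between these two options. We propose the *Lifted Support Matrix Machine* (LSMM), which maps each input to a larger matrix, balances these matrices using unlabeled data, and trains a nuclear-norm classifier on the result. The contributions are as follows.

- **An algorithm for every distribution.** Against rank-$r$ classifiers whose scores have bounded second moment, the LSMM needs $\widetilde O(\min\{1,r^2/t\}md)$ samples in time $(md)^{O(t)}$, for $1\le t\le r\min(m,d)$. The magnitudes of the data and of the classifier enter only the running time, through their logarithms. The method applies to other polynomially parametrized classifiers as well.
- **Lower bounds.** We construct separable distributions on which this tradeoff is optimal, up to logarithms, for low-degree tests. The extension to all algorithms is conditional. A statistical query lower bound, which matches the polynomial-time end of the tradeoff, is unconditional.
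- **The role of sparsity.** For classifiers on $k$ rows and $l$ columns, our bounds also match when $t\le\min\{k^2/m,l^2/d\}$, where sparsity gives no gain, and when $k+l\le t\le r\min(k,l)$. We leave the remaining sparse range open.

## 2. Notations

We write $\langle X,W\rangle=\operatorname{tr}(W^TX)$. The Frobenius, operator, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$. The Euclidean norm of a vector is $|\cdot|$. For a random variable, $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$.

We set $\{u\}_+=\max(0,u)$, and $\operatorname{clip}(u)$ is the point of $[-1,1]$ nearest to $u$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\widetilde O$ hides logarithmic factors.

For $r\le k\le m$ and $r\le l\le d$, let $\mathcal M(r,k,l)$ be the set of score functions $f(X)=\langle X,W\rangle+b$ in which $W$ has rank at most $r$, at most $k$ nonzero rows and at most $l$ nonzero columns.

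Running time counts real arithmetic operations. An eigendecomposition is counted as polynomially many operations.

## 3. Problem formulation and related works

Samples $(X_i,y_i)\in\mathbb R^{m\times d}\times\{\pm1\}$ are drawn independently from an unknown distribution. For a score function $f$, define

$$L(f)=\mathbb E\{1-yf(X)\}_+,\qquad B(f)=\big(\mathbb Ef(X)^2\big)^{1/2}. \tag{1}$$

The hinge risk $L(f)$ bounds the misclassification probability. The quantity $1/B(f)$ measures the margin against the spread of the scores, and it is independent of the coordinates used for the inputs. We seek a predictor $\hat f$, not necessarily in $\mathcal M(r,k,l)$, whose risk is close to that of every $f\in\mathcal M(r,k,l)$ with moderate $B(f)$.

The SSMM [4] minimizes the empirical hinge loss plus $\gamma\|W\|_1+\tau\|W\|_*$. For isotropic measurements, Oymak et al. [5] established limits on such sums of norms, and Richard et al. [6] proposed tighter but intractable norms. In that setting the nuclear norm already exploits low rank in polynomial time. The difficulty studied here arises from the input distribution, and is present without any sparsity.

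Tradeoffs between time and samples are known for halfspaces over sparse inputs [7], tensor completion [8], tensor PCA [9], and random or semirandom constraint satisfaction [10,11]. Those results use random or combinatorial structure in the inputs.

For sparse linear regression with correlated inputs, Kelner et al. [12] and Buhai et al. [13] gave evidence for a quadratic gap by hiding the signal in a direction of very small variance. Our hard distributions use their idea. They are also instances of the hidden-direction framework of [14], and a related $d^2$ barrier appears in clustering with unknown covariance [15].

## 4. The proposed LSMM

### 4.1. Lifted Support Matrix Machine

#### 4.1.1. The model

**Definition 1.** A *lifted family* consists of:

- a score $f(X,\theta)$, which is a polynomial of degree at most $q\ge1$ in $\theta\in\mathbb R^a$, with coefficients depending on $X$;
- a vector $\phi(\theta)$ of $h$ distinct monomials, all of degree $s$;
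- a vector $\psi(\theta)$ of $H\ge h$ distinct monomials of degree at most $s+q$.

We require that for every $X$ there is a matrix $T(X)\in\mathbb R^{h\times H}$ with

$$T(X)\psi(\theta)=f(X,\theta)\,\phi(\theta)\quad\text{for all }\theta. \tag{2}$$

Each row of $T(X)$ lists the coefficients of $f(X,\cdot)$, padded with zeros. We call $\rho=H/h$ the *ratio* of the family.

The main example is $f=\langle X,UV^T\rangle+b$, with $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{d\times r}$ and $\theta=(U,V,b)$. Let $\phi$ list the monomials of degree $t$ in $U$ and degree $t$ in $V$. Let $\psi$ list those of degree $t+1$ in each, followed by $b\phi$. Then $q=2$, $s=2t$ and

$$\rho=\frac{(mr+t)(dr+t)}{(t+1)^2}+1,\qquad H\le2(r^2md)^{t+1}. \tag{3}$$

Thus $T(X)$ becomes larger but closer to square as $t$ grows.

We allow a union of $K$ families with common $h,H,s,q$, for example one for each support. Put

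$$D=\rho\log(2H)+\log(2Kn),\qquad \tau=8\sqrt D/n. \tag{4}$$

The LSMM takes $n$ labeled samples, $n-1$ unlabeled inputs $X_{n+1},\dots,X_{2n-1}$ and a query $X_{2n}$. For each family, Algorithm 1 below uses these $2n$ inputs to compute a feature map $X\mapsto RT(X)S^{-1/2}$. Let $A(X)$ be the block diagonal matrix of the $K$ feature maps. The LSMM solves

$$\min_\Theta\ \frac1n\sum_{i=1}^n\{1-y_i\langle A(X_i),\Theta\rangle\}_++\tau\|\Theta\|_* \tag{5}$$

deterministically, to additive accuracy $1/n$. From the solution $\hat\Theta$, it predicts

$$\hat f(X_{2n})=\operatorname{clip}\langle A(X_{2n}),\hat\Theta\rangle.$$

The computation is repeated for each query.

#### 4.1.2. Remarks on the LSMM

Multiplying by all monomials of a given degree is the classical Macaulay construction. It underlies the XL method [16] for overdetermined quadratic equations, and is related to the algorithm of [17] for low-rank matrices in generic subspaces. Those methods concern exact equations and rely on genericity.

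The balancing step is a regularized, one-sided form of operator scaling [18,19], which extends Forster's transform [20]. Bounding generalization by the norm of a lifted random matrix follows the approach of [8–11].

The new point is that these ideas combine without any assumption on the inputs. After balancing, the variance of the lifted data is controlled by the dimension ratio $\rho$ alone. At the same time, every classifier is represented with nuclear norm close to the Euclidean norm of its scores.

### 4.2. Learning algorithm

Fix one family and a bound $M\ge1$ on the parameters. Let $\Lambda$ be the maximum of $M$ and the $\ell_1$ norms of the coefficient vectors of $f(X_i,\cdot)$, $i\le2n$. Define

$$\delta=\frac1{nq(2\Lambda)^q},\quad \Gamma=2nh\Lambda^2,\quad \Psi=H(2\Lambda)^{2(s+q)},\quad \kappa=\frac{(\delta/2)^{4s}}{2\Gamma\Psi^2}. \tag{6}$$

> **Algorithm 1: Balancing the lifted inputs.**
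>
> **Input:** $T_i=T(X_i)$ for $i=1,\dots,2n$. Initialize $R=I_h$.
>
> 1. Set $S=\kappa I_H+\sum_iT_i^TR^TRT_i$ and $A_i=RT_iS^{-1/2}$.
> 2. If $\sum_iA_iA_i^T\preceq4\rho I_h$, return $R$ and $S$.
> 3. Otherwise, choose a top unit eigenvector $v$ of $\sum_iA_iA_i^T$ by a fixed rule. Replace $R$ by $(I_h-\tfrac12vv^T)R$ and go to step 1.

The output does not depend on the labels or on the order of the inputs. The next theorem gives its guarantees. All proofs are in the supplementary material below.

**Theorem 1.** *For arbitrary inputs, Algorithm 1 stops after at most $\frac h3\log(1+\Gamma/\kappa)$ updates, and*

$$\sum_iA_i^TA_i\preceq I_H,\qquad\sum_iA_iA_i^T\preceq4\rho I_h. \tag{7}$$

*Moreover, for every $\theta\in[-M,M]^a$ there is a matrix $\Theta$ with*

$$\max_{i\le 2n}|\langle A_i,\Theta\rangle-f(X_i,\theta)|\le\frac1n,\qquad \|\Theta\|_*\le\Big(\sum_{i\le2n}f(X_i,\theta)^2\Big)^{1/2}+3. \tag{8}$$

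#### 4.2.1. Computational cost

By Eq. (6), $\log(\Gamma/\kappa)=O((s+1)q\log(2nq\Lambda)+\log H)$. Each update consists of linear algebra in dimension $H$.

The minimizer of Eq. (5) has nuclear norm at most $1/\tau\le n$, and Eq. (7) gives $\|A(X_i)\|\le1$. The projected subgradient method therefore reaches accuracy $1/n$ in polynomial time. Given the coefficients of the scores, one prediction costs $\operatorname{poly}(K,H,n,s,q,\log\Lambda)$ operations.

### 4.3. Theoretical risk analysis

**Theorem 2.** *For every data distribution, and every $f=f(\cdot,\theta)$ in one of the $K$ families with $\theta\in[-M,M]^a$, the LSMM satisfies*

$$\mathbb EL(\hat f)\le L(f)+\Big(12B(f)+\frac{27}{\sqrt n}\Big)\sqrt{\frac Dn}. \tag{9}$$

Specializing to matrices gives our main result.

**Theorem 3.** *Let $M\ge1$ and let $t$ be an integer. In each case below there is a learner, using $2n-1$ samples, that satisfies Eq. (9) for every data distribution and every $f\in\mathcal M(r,k,l)$ whose entries and bias are at most $M$ in absolute value.*

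*(a) For $1\le t\le r\min(m,d)$, the time is $(md)^{O(t)}$ and*

$$D\le C\min\{1,r^2/t\}\,md\,\log(2nmd).$$

*(b) For $1\le t\le r\min(k,l)$, the time is $(md)^{O(t+k+l)}$ and*

$$D\le C\min\{1,r^2/t\}\,kl\,\log(2nmd).$$

*Both times are multiplied by a polynomial in $n$ and $\log(M+\max_i\|X_i\|_1)$.*

At $t=r\min(m,d)$, part (a) needs $\widetilde O(r(m+d))$ samples, which is the number of parameters up to logarithms. One family of convex programs thus covers the whole range from vectorization to exhaustive search.

Theorem 2 also applies beyond matrices. Suppose the score is homogeneous of fixed degree $q$ in $a$ parameters, and let $1\le t\le a$. Taking all monomials of degrees $t$ and $t+q$ gives $\rho\le(2a/t)^q$ and $H\le a^{t+q}$. Hence $\widetilde O(a^q/t^{q-1})$ samples suffice in time $a^{O(t)}$. This covers tensors of low CP rank and one-hidden-layer networks with a monomial activation.

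## 5. Lower bounds

### 5.1. Hard distributions

For $t\ge1$, define

$$m_t=\max\{k,\min(m,k^2/t)\},\qquad d_t=\max\{l,\min(d,l^2/t)\},$$

$$N_t=\min\{1,r^2/t\}\,m_td_t. \tag{10}$$

We draw a classifier as follows. Fix $k$ disjoint groups of $\lfloor m/k\rfloor$ rows, and choose one row uniformly from each group, independently. On the chosen rows, place a uniformly random $k\times r$ matrix with orthonormal columns, and put zeros elsewhere. Call the result $U\in\mathbb R^{m\times r}$. Draw $V\in\mathbb R^{d\times r}$ independently in the same way, with $l$ in place of $k$. Set $W=UV^T/\sqrt r$, so that $\|W\|_F=1$.

Let $G$ be a standard Gaussian matrix, $y$ a uniform sign and $\omega$ uniform on $[1,2]$, all independent. With $\eta=1/N_t$, let $P_W$ be the law of $(X,y)$, where

$$X=G-\langle G,W\rangle W+\eta y\omega W. \tag{11}$$

The classifier $f=\langle X,W\rangle/\eta$ belongs to $\mathcal M(r,k,l)$ and has entries at most $md$ in absolute value. Since $yf(X)=\omega$, it has $L(f)=0$ and $B(f)\le2$.

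Let $Q$ be the law of $(G,y)$, under which the label is unpredictable. For $n$ samples, write $\mathbb P_n=\mathbb E_WP_W^{\otimes n}$ and $\mathbb Q_n=Q^{\otimes n}$.

A *statistical query learner* [21] accesses the data by asking for expectations of functions with values in $[-1,1]$. Each answer may be wrong by a tolerance $\varepsilon$, which corresponds to about $\varepsilon^{-2}$ samples.

**Theorem 4.** *Let $t\ge2$ be even and suppose $N_t\ge4$.*

*(a) Suppose $n+t\le cN_t$. Let $F$ be a polynomial of degree at most $t$ in $X_1,\dots,X_n$, with coefficients depending arbitrarily on the labels. Then*

$$|\mathbb E_{\mathbb P_n}F-\mathbb E_{\mathbb Q_n}F|\le C\sqrt{\frac{n+t}{N_t}}\,\sqrt{\operatorname{Var}_{\mathbb Q_n}F}. \tag{12}$$

*(b) Suppose a statistical query learner makes fewer than $2^{t-2}$ queries, with tolerance $\varepsilon\ge Ct/\sqrt{N_t}$. Then there are a matrix $W$ and valid answers for $P_W$ such that $L(\hat f)\ge1-\varepsilon$ with probability at least $3/4$.*

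### 5.2. Comparison with the upper bounds

Take $t=O(\log(md))$ in part (b). To reach risk $1/2$, a learner with polynomially many queries needs

$$\varepsilon^{-2}\ge\frac{\min(m,k^2)\min(d,l^2)}{\operatorname{polylog}(md)}.$$

This holds already for $r=1$. If $k\ge\sqrt m$ and $l\ge\sqrt d$, the two structures together save at most a polylogarithmic factor over vectorization. If $k=l$ and $m=d=k^2$, the bound is $k^4$ up to logarithms, whereas Theorem 3(b) learns from $\widetilde O(k)$ samples in exponential time.

Part (a) addresses the full tradeoff. A learner with expected risk at most $1/2$ on every $P_W$ yields a test. On a fresh sample, the bounded statistic $y\operatorname{clip}\hat f(X)$ has mean at least $1/2$ under $P_W$, and mean zero under $Q$.

The *low-degree hypothesis* [22], applied to this pair of distributions, says that if the factor in Eq. (12) tends to zero, then no test running in time $\exp(t/\operatorname{polylog}(md))$ has constant advantage. We do not prove this hypothesis, and its most general forms have counterexamples [23]. Under it, every learner with that running time needs $\Omega(N_t)$ samples whenever $t=o(N_t)$. For $t\le r\min(k,l)$ we have $t\le N_t$, so the last condition costs at most a logarithmic factor in $t$.

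**Table 1.** Regimes in which Theorems 3 and 4(a) agree, up to logarithmic factors in the sample size and in $t$.

| Regime | Sample size for time $\exp(\widetilde O(t))$ |
|---|---|
| $k=m$, $l=d$, $1\le t\le r\min(m,d)$ | $\min\{1,r^2/t\}\,md$ |
| $1\le t\le\min\{k^2/m,\ l^2/d\}$ | $\min\{1,r^2/t\}\,md$ |
| $k+l\le t\le r\min(k,l)$ | $\min\{1,r^2/t\}\,kl$ |

## 6. Conclusion

We have shown that low rank can be exchanged for samples under every input distribution, when the competing classifier has scores of bounded second moment. Between the parameter count and $md$, a sample size $n$ suffices in time $\exp(\widetilde O(r^2md/n))$. This tradeoff is optimal up to logarithms for low-degree tests, and for all algorithms under the low-degree hypothesis. In the models of computation considered here, a polynomial saving in polynomial time therefore requires some assumption on the data beyond the rank of the classifier and its margin.

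Two questions remain open. The first is the sparse range outside Table 1, which includes the learning of sparse vectors under arbitrary correlations. The second is whether the same tradeoff holds for separable data with no bound on $B(f)$.

## Supplementary material

### A. Proof of Theorem 1

*Termination.* Initially $S\preceq(\kappa+\Gamma)I_H$, because $\|T_i\|_F^2\le h\Lambda^2$. At all times $S\succeq\kappa I_H$. Since $(I-\frac12vv^T)^2=I-\frac34vv^T$, an update multiplies $\det S$ by

$$\det\Big(I_H-\tfrac34\sum_iA_i^Tvv^TA_i\Big)\le\exp\Big(-\tfrac34\,v^T\sum_iA_iA_i^T\,v\Big)\le e^{-3\rho}.$$

The number $J$ of updates therefore satisfies $3\rho J\le H\log(1+\Gamma/\kappa)$, which is the stated bound. The first inequality in Eq. (7) follows from $\sum_iA_i^TA_i=I_H-\kappa S^{-1}$. The second is the stopping rule.

*The matrix $R$ does not collapse.* We have $\det R=2^{-J}$. Using $(\log4)/3<1/2$ and $\kappa\le\Gamma$,

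$$\|R\|^2\ge4^{-J/h}\ge(1+\Gamma/\kappa)^{-1/2}\ge\sqrt{\kappa/(2\Gamma)}. \tag{13}$$

*Perturbing the parameter.* Let $\xi$ be uniform on $[-1,1]^a$. Under the uniform law on $[-1,1]$, the monic Legendre polynomial of degree $j$ has second moment

$$\prod_{i=1}^j\frac{i^2}{4i^2-1}\ge4^{-j}.$$

For $w\in\mathbb R^h$, the degree-$s$ part in $\xi$ of $w^T\phi(\theta+\delta\xi)$ is $\delta^sw^T\phi(\xi)$. Expand in products of monic Legendre polynomials and keep only the terms of total degree $s$. This gives

$$\mathbb E\,(w^T\phi(\theta+\delta\xi))^2\ge(\delta/2)^{2s}|w|^2.$$

Sum over the rows of $R$ and use Eq. (13). It follows that some $\theta'$, within $\delta$ of $\theta$ in every coordinate, satisfies

$$|R\phi(\theta')|^2\ge(\delta/2)^{2s}\sqrt{\kappa/(2\Gamma)}=\kappa\Psi. \tag{14}$$

The last equality is the choice of $\kappa$ in Eq. (6).

The coordinates of $\theta'$ are at most $2\Lambda$ in absolute value, so $|\psi(\theta')|^2\le\Psi$. With $z_i=f(X_i,\theta)$ and $z_i'=f(X_i,\theta')$, we also have

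$$|z_i'-z_i|\le\Lambda q(2\Lambda)^{q-1}\delta\le1/n.$$

*Representation.* Write $\phi=\phi(\theta')$ and $\psi=\psi(\theta')$, and set

$$\Theta=\frac{(R\phi)(S^{1/2}\psi)^T}{|R\phi|^2}.$$

By Eq. (2), $A_iS^{1/2}\psi=z_i'R\phi$, so $\langle A_i,\Theta\rangle=z_i'$. Since $\Theta$ has rank at most one, Eq. (14) gives

$$\|\Theta\|_*^2=\frac{\psi^TS\psi}{|R\phi|^2}=|z'|^2+\frac{\kappa|\psi|^2}{|R\phi|^2}\le|z'|^2+1.$$

Finally, $|z'|\le|z|+\sqrt{2/n}$, which proves Eq. (8). ∎

### B. Proof of Theorem 2

Let $\sigma_i$ be independent uniform signs. We use three published facts.

**(F1)** [24, Theorem 4.1.1]. For $h\times H$ matrices $A_i$,

$$\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|\le\sqrt{2\nu\log(h+H)},\qquad\nu=\max\Big\{\Big\|\sum_i A_iA_i^T\Big\|,\Big\|\sum_i A_i^TA_i\Big\|\Big\}.$$

**(F2)** [25, Theorem 6.10]. If $g$ is convex and 1-Lipschitz, then $\Pr(g(\sigma)>\mathbb Eg(\sigma)+v)\le e^{-v^2/8}$ for $v>0$.

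**(F3)** The contraction inequality with an offset [26]. For 1-Lipschitz functions $g_i$ and arbitrary functions $u_i,p$,

$$\mathbb E\sup_\Theta\Big[\sum_i\sigma_ig_i(u_i(\Theta))-p(\Theta)\Big]\le\mathbb E\sup_\Theta\Big[\sum_i\sigma_iu_i(\Theta)-p(\Theta)\Big].$$

For the analysis, attach labels to all $2n$ inputs. The function $\ell(u)=1-\operatorname{clip}(u)$ is 1-Lipschitz and is at most $\{1-u\}_+$. Let $E_1(\Theta)$ and $E_2(\Theta)$ be the averages of $\ell(y_i\langle A(X_i),\Theta\rangle)$ over $i\le n$ and over $i>n$, respectively.

Both $A(\cdot)$ and $\hat\Theta$ are unchanged by permutations of the last $n$ samples. Hence $\mathbb EL(\hat f)=\mathbb E\,E_2(\hat\Theta)$. Comparison with $\Theta=0$ in Eq. (5) gives $\tau\|\hat\Theta\|_*\le2$. Therefore

$$\mathbb EL(\hat f)\le\mathbb E\big[E_1(\hat\Theta)+\tau\|\hat\Theta\|_*\big]+\mathbb E\sup_{\|\Theta\|_*\le2/\tau}\big[E_2(\Theta)-E_1(\Theta)-\tau\|\Theta\|_*\big]. \tag{15}$$

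*The first term.* Place the matrix from Eq. (8) in the block belonging to $f$, and compare $\hat\Theta$ with it. By Jensen's inequality, the first term is at most

$$L(f)+\frac2n+\tau\big(\sqrt{2n}\,B(f)+3\big). \tag{16}$$

*The second term.* Exchanging samples $i$ and $n+i$ preserves the joint law and the map $A(\cdot)$. We may thus multiply the $i$th paired difference in $E_2-E_1$ by $\sigma_i$. Split the supremum between the two halves of the sample, giving each half of the penalty, and apply (F3) conditionally on the data.

Put $u=n\tau/2=4\sqrt D$, and let $Z=\sum_i\sigma_iA(X_i)$, summed over one half. That half contributes at most

$$\mathbb E\sup_{\|\Theta\|_*\le2/\tau}\Big[\frac{\langle Z,\Theta\rangle}n-\frac\tau2\|\Theta\|_*\Big]=\frac1u\,\mathbb E\{\|Z\|-u\}_+.$$

The norm of $Z$ is the largest norm of its $K$ blocks. By Eq. (7) and (F1), the norm of each block has mean at most $\sqrt{8\rho\log(2H)}$. It is convex in $\sigma$. It is also 1-Lipschitz, since

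$$\Big\|\sum_iw_iA_i\Big\|\le|w|\,\Big\|\sum_iA_i^TA_i\Big\|^{1/2}\le|w|.$$

Let $v=\sqrt{8\log(2Kn)}$, so that $u\ge\sqrt{8\rho\log(2H)}+v$. By (F2) and a union bound,

$$\mathbb E\{\|Z\|-u\}_+\le K\int_v^\infty e^{-w^2/8}\,dw\le\frac2{vn}\le\frac1n.$$

Since $D\ge1$, we have $u\ge4$, and the second term of Eq. (15) is at most $1/(2n)$. Adding Eq. (16) and substituting $\tau=8\sqrt D/n$ proves Eq. (9). ∎

### C. Proof of Theorem 3

(a) If $t\le r^2$, take $\theta=(W,b)$, $\phi=1$ and $\psi=\theta$. Then $h=1$ and $H=\rho=md+1$, so Theorem 2 gives the claim.

If $t>r^2$, use the family in Eq. (3). By the singular value decomposition, every competing $W$ equals $UV^T$ with entries at most $mdM$ in absolute value. We use $mdM$ as the parameter bound. Since $t\le r\min(m,d)$ and $r^2\le md$,

$$\rho\le5r^2md/t^2,\qquad H\le2(md)^{4t}.$$

Substitution in Eq. (4) bounds $D$, and Section 4.2.1 bounds the time.

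(b) Apply the same construction to each $k\times l$ submatrix. The number of families is $K=\binom mk\binom dl\le(md)^{k+l}$. In the stated range of $t$, we have $\min\{1,r^2/t\}kl\ge\max(k,l)$. The term $\log K$ in Eq. (4) is therefore absorbed in the claimed bound. ∎

### D. Proof of Theorem 4

Let $W,W'$ be independent draws from Section 5.1, and put $\alpha=\langle W,W'\rangle$. This variable is symmetric and lies in $[-1,1]$.

**Lemma 1.** *For every even $p\ge2$, $\|\alpha\|_{L^p}^2\le Cp/N_p$.*

*Proof.* A standard Gaussian $k\times r$ matrix has the polar decomposition $G=O(G^TG)^{1/2}$. Here $O$ is uniform with orthonormal columns, and is independent of $G^TG$. By symmetry, $\mathbb E(G^TG)^{1/2}=\mu I$ for some $\mu$.

We have $\mathbb E\operatorname{tr}(G^TG)=kr$ and $\mathbb E\operatorname{tr}[(G^TG)^2]=kr(k+r+1)\le3k^2r$. Hölder's inequality gives $kr\le(r\mu)^{2/3}(3k^2r)^{1/3}$, so $\mu\ge\sqrt{k/3}$. By Jensen's inequality,

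$$\mathbb Eg(O)\le\mathbb Eg(G/\mu)\quad\text{for every convex }g. \tag{17}$$

Write $U^TU'=O^T\Delta O'$. The diagonal matrix $\Delta$ records the groups in which $U$ and $U'$ chose the same row. Its trace $\nu$ is binomial with mean at most $2k^2/m$. Since $\mathbb Ee^\nu\le e^{(e-1)\mathbb E\nu}$, we have $\|\nu\|_{L^{p/2}}\le C(k^2/m+p)$.

Fix an $r\times r$ matrix $Y$. Then $\langle U^TU',Y\rangle=\langle O,\Delta O'Y^T\rangle$. Applying Eq. (17) to $O$ gives

$$\|\langle U^TU',Y\rangle\|_{L^p}^2\le\frac{3p}k\,\big\|\,\|\Delta O'Y^T\|_F\big\|_{L^p}^2.$$

The last squared norm is at most $\|Y\|_F^2$. For a second bound on it, apply Eq. (17) to $O'$. Given $\Delta$, the variable $\|\Delta GY^T\|_F^2$ is $\|Y\|_F^2$ times a convex combination of $\chi^2_\nu$ variables, and $\|\chi^2_\nu\|_{L^{p/2}}\le\nu+p$. The squared norm is thus also at most $C(k/m+p/k)\|Y\|_F^2$. Together, the two bounds give

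$$\|\langle U^TU',Y\rangle\|_{L^p}^2\le\frac{Cp}{m_p}\|Y\|_F^2. \tag{18}$$

The same bound holds for $V^TV'$, with $d_p$ in place of $m_p$. Apply that version to an independent standard Gaussian $Y$, and average the $p$th moments over $Y$. A standard normal variable has squared $L^p$ norm at least $p/e$, and $\|\chi^2_{r^2}\|_{L^{p/2}}\le r^2+p$. Hence

$$\big\|\,\|V^TV'\|_F\big\|_{L^p}^2\le C(r^2+p)/d_p.$$

Finally, $\alpha=r^{-1}\langle U^TU',V^TV'\rangle$. Using Eq. (18) conditionally on $Y=V^TV'$,

$$\|\alpha\|_{L^p}^2\le\frac{Cp(1+p/r^2)}{m_pd_p}\le\frac{Cp}{N_p}.\qquad∎$$

*The likelihood ratio.* Write $N=N_t$, and let $h_j$ be the orthonormal Hermite polynomials. The ratio $\mathcal L_W=dP_W/dQ$ depends only on $y$ and $\langle X,W\rangle$. Its expansion in $L^2(Q)$ is

$$\mathcal L_W=\sum_{j\ge0}\beta_j\,y^jh_j(\langle X,W\rangle),\qquad\beta_j=\mathbb Eh_j(\eta\omega).$$

We have $\beta_0=1$ and $\beta_1^2\le4\eta^2$. The inequality $|h_j(z)|\le e^{z^2/4}$ [27] gives $\beta_j^2\le2$ for all $j$. The Gaussian density exceeds $1/3$ on $[-\frac12,\frac12]$, so $\mathcal L_W\le3N$. Consequently $\sum_j\beta_j^2=\mathbb E_Q\mathcal L_W^2\le3N$.

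The $j$th term of the expansion is orthogonal to all polynomials of lower degree in $X$, and

$$\mathbb E_Q\big[h_i(\langle X,W\rangle)\,h_j(\langle X,W'\rangle)\big]=\mathbf 1_{i=j}\,\alpha^j. \tag{19}$$

*Part (a).* Let $c_j$ be the coefficient of $x^j$ in $(\sum_i\beta_i^2x^i)^n$. Project $d\mathbb P_n/d\mathbb Q_n-1$ onto the functions $F$ allowed in the theorem. By Eq. (19), the projection has squared norm

$$\sum_{1\le j\le t}c_j\,\mathbb E\alpha^j. \tag{20}$$

The odd terms vanish by symmetry. For even $j$, set $x=\frac12\sqrt{j/(n+t)}\le\frac12$. The power series has nonnegative coefficients and $n\eta^2\le1$, so

$$c_j\le x^{-j}(1+4\eta^2x+4x^2)^n\le x^{-j}e^{2+j}\le\Big(\frac{4e^4(n+t)}j\Big)^{j/2}.$$

Lemma 1 and $N_j\ge N$ give $\mathbb E\alpha^j\le(Cj/N)^{j/2}$. Thus Eq. (20) is at most $\sum_{i\ge1}(C(n+t)/N)^i$. For small enough $c$, this is at most $2C(n+t)/N$. The Cauchy–Schwarz inequality now gives Eq. (12).

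*Part (b).* We use a tensor-power argument as in [28]. By Eq. (19),

$$\chi:=\mathbb E_Q[(\mathcal L_W-1)(\mathcal L_{W'}-1)]=\sum_{j\ge1}\beta_j^2\alpha^j,\qquad|\chi|\le4\eta^2+4\alpha^2+3N\alpha^4.$$

Since $N_{4t}\ge N/64$, Lemma 1 gives $\|\chi\|_{L^t}\le Ct^2/N$.

For a query $g$, put $e_W=\mathbb E_{P_W}g-\mathbb E_Qg$. Then

$$\mathbb E_W\,e_W^t=\big\langle g^{\otimes t},\ \mathbb E_W(\mathcal L_W-1)^{\otimes t}\big\rangle_{L^2(Q^{\otimes t})}\le(\mathbb E\chi^t)^{1/2}.$$

Markov's inequality and the assumption on $\varepsilon$ yield $\Pr_W(|e_W|>\varepsilon)\le2^{-t}$.

Fix the learner's randomness, and answer every query by its expectation under $Q$. This determines the queries and the output $\hat f$ independently of $W$. Append the query $y\operatorname{clip}\hat f(X)$, whose expectation under $Q$ is zero. By a union bound, with probability at least $3/4$ over $W$, all these answers are valid for $P_W$. On that event,

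$$L(\hat f)\ge1-\mathbb E_{P_W}\big[y\operatorname{clip}\hat f(X)\big]\ge1-\varepsilon.$$

Let the oracle for $P_W$ give the expectation under $Q$ whenever that answer is valid, and the true expectation otherwise. Averaging over the learner's randomness and then fixing $W$ completes the proof. ∎
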